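\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{cor}{Corollary}[subsection]
\newtheorem{rem}{Remark}[subsection]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathcal R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{{\bf The price of initial noise and the role of wide bandwidths in SIML estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sine-based SIML estimator removes the inconsistency caused by noise in the first observation. We ask whether that noise still has a cost which no estimator can remove. We first determine, up to absolute constants, the accuracy attainable at each volatility profile. Over decreasing profiles, the least factor that a single estimator must lose against this benchmark is of exact order $\log^{1/4}(e+n\nu_0/\nu)$, where $\nu_0$ is the initial noise variance and $\nu$ the variance of the other errors. The upper bound uses a sequential estimator that needs no spot volatility. We also find the exact optimal rate for lognormal multifractal volatility. In that model the bias-corrected SIML estimator, with a bandwidth between $n^{1/2}$ and $n^{2/3}$, is rate-optimal among quadratic estimators, while the sequential estimator is faster by a power of $n$ and is rate-optimal among all estimators.
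\end{abstract}

\section{Introduction}

\subsection{Integrated volatility from noisy prices: a literature review}

On a filtered probability space $(\Omega,\mathcal F,\PP,\mathbb F)$, consider the log-price
\begin{equation*}
X_t=X_0+\int_0^tb(s)\,ds+M_t,\qquad 0\le t\le1,
\end{equation*}
where $M$ is a continuous local martingale. We wish to estimate $V:=\langle M\rangle_1$ from the increments $\Delta Y_k=Y_k-Y_{k-1}$ of
\begin{equation}\label{model}
Y_k=X_{t_k}+v_k,\qquad t_k=k/n,\quad k=0,\dots,n.
\end{equation}
The errors are independent of each other and of $\mathcal F_1$, with
\begin{equation*}
v_0\sim\mathcal N(0,\nu_0),\qquad v_k\sim\mathcal N(0,\nu)\quad(k\ge1),\qquad 0\le\nu_0\le\nu,\quad\nu>0.
\end{equation*}

Suppose first that $d\langle M\rangle_t=\sigma_t^2dt$. Gloter and Jacod \cite{GJ} showed that the optimal rate in parametric models is $n^{-1/4}$. Multi-scale, kernel, pre-averaging and quasi-likelihood estimators reach this rate under stochastic volatility \cite{Zh,BHLS,JLMPV,Xiu}. Rei\ss\ \cite{Re} identified the efficient asymptotic variance $8\sqrt\nu\int_0^1|\sigma_t|^3dt$, and locally tuned estimators were developed further in \cite{BHMR,AB,JM}. Adaptive estimation of the function $\sigma^2$ is studied in \cite{HMS}.

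In these works the spot volatility exists and has some regularity. They do not describe the optimal accuracy when the variance is concentrated in a short burst at the opening, or when $d\langle M\rangle$ is singular, as in the multifractal model of Mandelbrot, Fisher and Calvet \cite{MFC}. For multifractal signals, \cite{DRR} studies a testing problem without noise and \cite{GH} the reconstruction of a function from noisy data.

\subsection{The SIML estimator and the initial noise}

The noise increments have covariance matrix
\begin{equation*}
\nu\mathsf C-(\nu-\nu_0)e_1e_1^\top,\qquad\mathsf C:=2I_n-J_+-J_-,
\end{equation*}
where $J_\pm$ are the shift matrices. The separating information maximum likelihood (SIML) estimator of Kunitomo and Sato \cite{KSK} uses the lowest eigenvectors of this matrix for $\nu_0=0$. Akahori, Namba and Watanabe \cite{ANW} observed that it is inconsistent for $\nu_0>0$. They proposed using the eigenvectors for $\nu_0=\nu$, which gives
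\begin{equation*}
\hat V_{n,m}=\Delta Y^\top\mathsf K\,\Delta Y,\qquad
\mathsf K_{kk'}=\frac2m\sum_{l=1}^m\sin\frac{\pi lk}{n+1}\sin\frac{\pi lk'}{n+1}.
\end{equation*}
Okamoto \cite{Ok} proved that $\hat V_{n,m}$ is consistent for $m\to\infty$, $m=o(n^{1/2})$, and that for $m=o(n^{2/5})$ it has the limit law of the original estimator. He also introduced the corrections
\begin{equation}\label{corrected}
\hat V^{\rm or}_{n,m}=\hat V_{n,m}-\beta_{n,m}\nu,\qquad
\hat V^{\rm bc}_{n,m}=\hat V_{n,m}-\beta_{n,m}\hat\nu_n,
\end{equation}
where $\beta_{n,m}=\tr(\mathsf{KC})=O(m^2/n)$ and $\hat\nu_n=|\Delta Y|^2/(2n)$. These remain consistent for $m=o(n^{2/3})$.

\subsection{The cost of initial noise and the use of wide bandwidths}

The results of \cite{Ok} suggest that the initial noise is harmless once the basis has been changed. Our main question is whether it is. Can one entry of the noise covariance matrix change the order of accuracy available to \emph{every} estimator?

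To measure accuracy, let $\mu(I)$ be the quadratic variation accumulated over a block $I$ of consecutive increments, and put
\begin{equation}\label{R}
\R:=\min_{\mathcal P}\cost(\mathcal P),\qquad
\cost(\mathcal P):=\sum_{I\in\mathcal P}\Bigl\{\mu(I)^2+\frac{\nu^2}{|I|^2}\Bigr\},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$ into blocks. If the volatility profile is known up to a factor of two, the optimal error is of order $\sqrt\R$ for every $\nu_0$ (Proposition \ref{prop:local}). The initial noise matters when the profile is unknown. Theorem \ref{thm:price} states that
\begin{equation*}
\inf_{\hat T}\ \sup_{\text{decreasing profiles}}\ \frac{\E|\hat T-V|}{\sqrt\R}\ \asymp\ \log^{1/4}\Bigl(e+\frac{n\nu_0}{\nu}\Bigr).
\end{equation*}
Adaptation to an opening burst therefore costs only a constant in the model of Kunitomo and Sato, and costs $(\log n)^{1/4}$ in the model of \cite{Ok}. A burst displaces the price for the rest of the day. This displacement reveals the burst if the opening price is exact, and it can be hidden in $v_0$ otherwise. The factor $(\log n)^{1/4}$ is also the largest possible: one estimator achieves it for all continuous martingales with $\E V^2<\infty$, with or without leverage (Corollary \ref{cor:general}).

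The same estimator settles a second question raised by \cite{Ok}. The bias correction makes the bandwidths $n^{1/2}\ll m\ll n^{2/3}$ available, but for bounded volatility they are never the best choice. We show that they are exactly the optimal bandwidths for lognormal multifractal volatility. If the volatility measure has correlation dimension $D\in(0,1)$, the best choice is $m\asymp n^{2/(3+D)}$, and no quadratic estimator has a better rate. The optimal rate over all estimators is strictly faster, and we determine it without a logarithmic gap (Theorem \ref{thm:cascade}). To our knowledge neither question has been considered before.

Several of our tools are borrowed. Comparing one estimator with a benchmark at each parameter follows Cai and Low \cite{CL}. The lower bound for adaptation uses the argument of Lepski \cite{Le} and Brown and Low \cite{BL}. Sine statistics on blocks come from \cite{Re}, and overlapping sine windows from \cite{CM}. Partitions that balance mass against length go back to Birman and Solomyak \cite{BS}. Our stopping rule is a sequential form of the intersection of confidence intervals \cite{GN}, and sampling when the price has moved is the idea of duration-based estimation \cite{ADS}.

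\subsection{Organization of the paper}

Section 2 fixes the notation and identifies the benchmark. Section 3 constructs the sequential estimator and bounds its risk. Section 4 determines the price of the initial noise, and Section 5 treats multifractal volatility. Section 6 summarizes the results and their limitations.

\section{The accuracy attainable at a given profile}

\subsection{Notation and assumptions}

We assume that $\E V^2+\E(\int_0^1b^2ds)^2<\infty$ and that $\nu,\nu_0$ are known. An estimator is a measurable function of $\Delta Y$. In Sections 2--4, $c$ and $C$ denote positive absolute constants.

Write $d_k=\langle M\rangle_{t_k}-\langle M\rangle_{t_{k-1}}$ and call $d=(d_k)$ the \emph{profile}. A block $I=\{i+1,\dots,j\}$ has mass $\mu(I)=\sum_{k\in I}d_k$ and \emph{span} $[t_i,t_j]$. We denote by $\osc(I)$ the oscillation of $X$ on the span, by $I^\circ$ the block without its last element, and by $\bar y_I$ the mean of a sequence $y$ over $I$. Note that $\R\ge\nu^2/n^2$.

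We write $\PP_d$ for the model in which $b=0$ and $\langle M\rangle$ is deterministic with profile $d$. In this model the increments of $X$ are independent $\mathcal N(0,d_k)$ variables.

\subsection{Two partition lemmas}

For a positive nonincreasing function $g$, let $\R[g]$ be defined as in \eqref{R}, with $g(|I|)$ in place of $\nu/|I|$. The \emph{greedy partition} $\mathcal J_g$ is built from the left: the current block $J$ is closed as soon as $\mu(J)\ge g(|J|)$, or when it reaches $n$. A block satisfying this inequality is called \emph{complete}. Only the last block can be incomplete.

\begin{lemma}\label{lem:greedy}
We have $\sum_{J\in\mathcal J_g}\mu(J)^2\le6\R[g]$. Suppose moreover that $g(l)=\nu/l$ and $V\ge\nu/n$. Let $\mathcal P^*$ be obtained from $\mathcal J_g$ by merging an incomplete last block with its predecessor. Then
\begin{equation*}
\R\le\cost(\mathcal P^*)\le4\sum_{J\in\mathcal J_g}\mu(J)^2\le24\R.
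\end{equation*}
\end{lemma}

\begin{proof}
Fix a partition $\mathcal P$. If $J^\circ$ contains some $I\in\mathcal P$, then $\mu(J^\circ)<g(|J^\circ|)\le g(|I|)$, and different $J$ use different $I$. Otherwise $J^\circ$ meets at most two blocks of $\mathcal P$, so $\mu(J^\circ)^2\le2\sum_I\mu(I\cap J)^2$. Hence
\begin{equation*}
\sum_J\mu(J)^2\le2\sum_J\mu(J^\circ)^2+2\sum_kd_k^2\le2\sum_Ig(|I|)^2+6\sum_I\mu(I)^2 .
\end{equation*}
In the second case the first block is complete, so $\mathcal P^*$ is well defined. Each of its blocks satisfies $\nu/|I|\le\mu(I)$, and the merger at most doubles the sum of squared masses.
\end{proof}

For $1\le L\le n$, put
\begin{equation*}
g_L(l):=\frac{32\nu\{3+\log_2(L/l')\}}{l'},\qquad l'=\min(l,L).
\end{equation*}

\begin{lemma}\label{lem:merge}
If every block of $\mathcal P$ has length at least $\ell$, then
\begin{equation*}
\R[g_L]\le C\sqrt{1+\log^+(L/\ell)}\ \cost(\mathcal P)+Cn\nu^2/L^3 .
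\end{equation*}
\end{lemma}

\begin{proof}
Let $r=\lceil(3+\log_2^+(L/\ell))^{1/2}\rceil$. If $\mathcal P$ has fewer than $r$ blocks, the one-block partition gives $\R[g_L]\le r\cost(\mathcal P)+g_L(L)^2$. Otherwise, merge consecutive blocks into groups $G$ of between $r$ and $2r$ blocks. By convexity,
\begin{equation*}
\mu(G)^2\le2r\sum_{I\subset G}\mu(I)^2,\qquad|G|^{-2}\le r^{-3}\sum_{I\subset G}|I|^{-2}.
\end{equation*}
If $|G|\le L$, then $g_L(|G|)^2\le Cr^4\nu^2/|G|^2$. At most $n/L$ groups are longer than $L$, and each of them has $g_L(|G|)^2\le C\nu^2/L^2$. Summing over the groups proves the claim.
\end{proof}

\subsection{The local benchmark}

For a block $I=\{i+1,\dots,j\}$, let $O_I$ consist of $X_{t_j}-X_{t_i}$ and $(Y_k-X_{t_i})_{k\in I}$. For any partition, the variables $O_I$ together with $v_0$ determine $\Delta Y$.

\begin{lemma}\label{lem:KL}
Suppose that $|I|=1$ or $|I|\mu(I)\le\nu$. For $s\ge1$ and $h\ge0$, the Kullback--Leibler divergence of the law of $O_I$ under $\PP_{(s+h)d}$ from its law under $\PP_{sd}$ is at most $h^2/2$.
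\end{lemma}

\begin{proof}
We may assume $\mu(I)>0$. Subtract from $(Y_k-X_{t_i})_{k\in I}$ its regression on the total increment. The regression coefficients do not depend on $s$. The residual is independent of the total increment and has covariance $s\Gamma+\nu\,\mathrm{Id}$, where $\Gamma$ is the covariance of a Gaussian bridge. We have $\Gamma=0$ if $|I|=1$, and $\tr\Gamma\le|I|\mu(I)$ in general. Thus the eigenvalues of $\Gamma$ satisfy $\sum_a\gamma_a\le\nu$. The divergence equals $\frac12\sum_{a\ge0}\{x_a-\log(1+x_a)\}$, with $x_0=h/s$ and $x_a=h\gamma_a/(s\gamma_a+\nu)$ for $a\ge1$. It is at most $\frac14\sum_ax_a^2\le h^2/2$.
\end{proof}

\begin{prop}[Local benchmark]\label{prop:local}
For every $\nu_0\in[0,\nu]$ and every profile $d$ with $V(d)\ge\nu/n$,
\begin{equation*}
c\sqrt{\R(d)}\le\inf_{\hat T}\sup_{d\le d'\le2d}\E_{d'}|\hat T-V(d')|\le C\sqrt{\R(d)} .
\end{equation*}
\end{prop}

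\begin{proof}
For the lower bound, split each block $J$ of the greedy partition for $\nu/l$ into $J^\circ$ and its last element. The nonempty pieces $I$ satisfy the hypothesis of Lemma \ref{lem:KL}. By Lemma \ref{lem:greedy}, $\rho^2:=\sum_I\mu(I)^2\ge\R/8$. Define $d'=(1+\mu(I)/\rho)d$ on $I$. Then $d\le d'\le2d$ and $V(d')-V(d)=\rho$. The $O_I$ are independent, so the two laws of $\Delta Y$ have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator therefore sum to at least $\rho/2$.

For the upper bound, let $I_j=\{s_{j-1}+1,\dots,s_j\}$, $1\le j\le r$, be an optimal partition for $d$. For $1\le j<r$, set
\begin{equation*}
\zeta_j=\sum_{k\in I_j}\sin\frac{\pi(k-s_{j-1})}{2|I_j|}\,\Delta Y_k+\sum_{k\in I_{j+1}}\cos\frac{\pi(k-s_j)}{2|I_{j+1}|}\,\Delta Y_k .
\end{equation*}
Summation by parts shows that the noise part of $\zeta_j$ involves only the $v_k$ with $s_{j-1}\le k<s_{j+1}$. Its variance $\eta_j$ is known and is at most $C\nu(|I_j|^{-1}+|I_{j+1}|^{-1})$. Take $\hat T=\sum_j(\zeta_j^2-\eta_j)$. The squared weights add up to one outside $I_1\cup I_r$, so the bias under $\PP_{d'}$ is at most $2\mu(I_1)+2\mu(I_r)$ in absolute value. The $\zeta_j$ are Gaussian and $1$-dependent, so $\Var\hat T\le6\sum_j(\E\zeta_j^2)^2\le C\R(d)$.
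\end{proof}

\section{A sequential estimator}

\subsection{Construction and risk bound}

The estimator in Proposition \ref{prop:local} needs the optimal partition. Substituting a data-driven partition would correlate the weights with the increments. We avoid this by choosing the blocks sequentially and building the estimator from forecasts.

Fix powers of two $\lambda\le L\le n$. A \emph{window} is a block $\{il+1,\dots,(i+1)l\}$, where $l\le L$ is a power of two. Every block $J$ contains a window of length at least $\min(|J|,L)/4$. For a window $A$ with left and right halves $A_-$ and $A_+$, put
\begin{equation*}
c_A(y):=|A|^{-1/2}\Bigl(\sum_{k\in A_+}y_k-\sum_{k\in A_-}y_k\Bigr).
\end{equation*}
These are Haar coefficients, so the $c_A(v)$ are independent $\mathcal N(0,\nu)$ variables. If the elements of $A$ are numbered $1,\dots,l$, then
\begin{equation}\label{tent}
c_A(X)=l^{-1/2}\sum_{k=1}^l\min(k-1,\,l-k+1)\,\Delta X_k .
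\end{equation}

\begin{enumerate}[(i)]
\item \emph{Thresholds.} The \emph{scales} of a window $B$ are the powers of two $l\in(|B|,L]$. Let $A_l(B)$ be the last window of length $l$ lying strictly to the left of $B$. The scale $l$ is \emph{quiet} if $A_l(B)$ exists and $|c_{A_l(B)}(Y)|\le4\sqrt\nu$, or if it does not exist and $l\le\lambda$. Let $r_B$ be the number of quiet scales, and set
\begin{equation*}
h_B:=\sqrt{8\nu(1+r_B)/|B|},\qquad h(J):=\min_{B\subset J}h_B .
\end{equation*}
Since $0\le r_B\le\log_2(L/|B|)$, every block $J$ satisfies
\begin{equation}\label{hbounds}
\nu/|J|\le h(J)^2\le g_L(|J|).
\end{equation}

\item \emph{Blocks.} Put $\tau_0=0$. Let $\tau_j$ be the first $k>\tau_{j-1}$ such that $k=n$, or $k=\tau_{j-1}+L$, or
\begin{equation}\label{alarm}
\bigcap_{B\subset(\tau_{j-1},k]}[\bar Y_B-2h_B,\ \bar Y_B+2h_B]=\emptyset .
\end{equation}
This gives blocks $I_j=(\tau_{j-1},\tau_j]$, $1\le j\le j^*$, with $\tau_{j^*}=n$. Let $G_j$ be the mean of $Y$ over a window $B\subset I_j$ with $h_B=h(I_j)$, ties being broken by a fixed rule.

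\item \emph{Forecasts.} Put $H_{\tau_1}=G_1$. For $1\le j<j^*$ and $k\in I_{j+1}$, set
\begin{equation*}
\delta_j:=G_j-H_{\tau_j},\qquad H_k:=H_{\tau_j}+\delta_j\min\{1,\ (k-\tau_j)\delta_j^2/\nu\}.
\end{equation*}
\end{enumerate}
The estimator is
\begin{equation}\label{estimator}
\tilde V_{L,\lambda}:=\sum_{k=\tau_1+1}^n\bigl\{(Y_k-H_{k-1})^2-(Y_k-H_k)^2\bigr\}.
\end{equation}
It is unchanged when a constant is added to all observations, and it does not use $Y_0$. On $\{k>\tau_1\}$, the forecast $H_k$ is determined by $Y_1,\dots,Y_{k-1}$. The terms $v_k^2$ cancel in \eqref{estimator}, so no bias correction is needed.

Call a partition \emph{adapted} if the endpoints of its spans are $\mathbb F$-stopping times. Greedy partitions are adapted. Put $\mathcal A:=\frac Ln(\int_0^1b^2ds)^2$.

\begin{theorem}[Risk bound]\label{thm:risk}
Let $\mathcal J$ be an adapted partition, and let $\mathcal J'$ be $\mathcal J$ without its last block. Then $\E(\tilde V_{L,\lambda}-V)^2\le C\Phi$, where
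\begin{equation*}
\Phi:=\E\sum_{J\in\mathcal J}\mu(J)^2+\E\sum_{J\in\mathcal J'}h(J)^4+\frac{\nu^2}{\lambda^2}+\frac{n\nu^2}{L^3}+\E\mathcal A .
\end{equation*}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Oscillations and false alarms}

Let $\alpha(I)$ be the integral of $|b|$ over the span of $I$. For disjoint blocks of length at most $L$, H\"older's inequality gives
\begin{equation}\label{drift}
\sum_I\alpha(I)^4\le\Bigl(\sum_I\alpha(I)^{4/3}\Bigr)^3\le\frac Ln\Bigl(\int_0^1|b|^{4/3}ds\Bigr)^3\le\mathcal A .
\end{equation}
We also use L\'epingle's inequality \cite{Lep}: for stopping times $\sigma\le\sigma'$,
\begin{equation*}
\E\sup_{\sigma\le s_0<\dots<s_p\le\sigma'}\sum_i|M_{s_i}-M_{s_{i-1}}|^4\le C\,\E(\langle M\rangle_{\sigma'}-\langle M\rangle_\sigma)^2 .
\end{equation*}
Let $\mathcal Q$ be any random family of disjoint blocks of length at most $L$, each contained in a block of $\mathcal J$. Applying this inequality on each span of $\mathcal J$ and using \eqref{drift}, we obtain
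\begin{equation}\label{pieces}
\E\sum_{I\in\mathcal Q}\osc(I)^4\le C\Phi .
\end{equation}

\begin{lemma}[False alarms]\label{lem:false}
Put $\xi_B:=(|\bar v_B|-h_B)_+$. Then $\E\sum_B\xi_B^4\le C\Phi$, the sum being over all windows.
\end{lemma}

\begin{proof}
The variable $\bar v_B$ is independent of $(X,r_B)$. Given $(X,r_B)$, the event $\{\xi_B>x\}$ has probability at most $2e^{-4r_B}e^{-|B|x^2/(2\nu)}$. Hence
\begin{equation*}
\E[\xi_B^4\mid X]\le C\nu^2|B|^{-2}\,\E[e^{-4r_B}\mid X].
\end{equation*}

Call a window $A$ \emph{active} if $|c_A(X)|>\sqrt\nu$. Call a scale $l$ of $B$ active if $A_l(B)$ exists and is active, or if it does not exist and $l>\lambda$. Let $p_B$ be the number of scales of $B$ below its smallest active scale; if none is active, all scales are counted. An inactive scale fails to be quiet only if $|c_{A_l(B)}(v)|>3\sqrt\nu$. By independence of the Haar coefficients,
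\begin{equation*}
\E[e^{-4r_B}\mid X]\le(e^{-4}+2e^{-9/2})^{p_B}\le16^{-p_B}.
\end{equation*}

We now sum $|B|^{-2}16^{-p_B}$ over $B$. Windows without an active scale contribute at most $\sum_p(2^pn/L)(4^p/L^2)16^{-p}=2n/L^3$. Suppose that the smallest active scale of $B$ is $l=2^{p+1}|B|$. Then $B$ lies among the $l$ integers following an active window of length $l$, or in $\{1,\dots,l\}$ with $l>\lambda$. Each such set of $l$ integers contributes at most $\sum_p8^{p+1}16^{-p}l^{-2}=16l^{-2}$. Therefore
\begin{equation*}
\E\sum_B\xi_B^4\le C\Bigl(\frac{n\nu^2}{L^3}+\frac{\nu^2}{\lambda^2}+\E\sum_{A\text{ active}}\frac{\nu^2}{|A|^2}\Bigr).
\end{equation*}

The last sum is at most $4/3$ times the sum over the minimal active windows, which are disjoint. If such a window $A$ contains some $J\in\mathcal J'$, then $\nu^2/|A|^2\le h(J)^4$ by \eqref{hbounds}. Otherwise $A$ meets at most two blocks of $\mathcal J$. Since $|c_A(X)|\le|A|^{1/2}\osc(A)$, we then have $\nu^2/|A|^2\le\osc(A)^4\le8\sum_J\osc(A\cap J)^4$, and \eqref{pieces} applies.
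\end{proof}

Define
\begin{equation*}
w_j:=\osc(I_j)+\max_{B\subset I_j}\xi_B+\sqrt{32\nu/L}\ \mathbf 1_{\{|I_j|=L\}} .
\end{equation*}

\begin{lemma}[The selected blocks]\label{lem:blocks}
We have $h(I_j)\le w_j$ for $j<j^*$, and
\begin{equation*}
\E\sum_jw_j^4+\E\sum_j\mu(I_j)^2\le C\Phi .
\end{equation*}
\end{lemma}

\begin{proof}
Let $j<j^*$. If $|I_j|=L$, then $I_j$ contains a window of length at least $L/2$, and so $h(I_j)^2\le32\nu/L$. Otherwise \eqref{alarm} holds at $\tau_j$, and two of the intervals, belonging to $B$ and $B'$ say, are disjoint. Since $|\bar v_B|\le h_B+\xi_B$, this gives $h_B+h_{B'}<\osc(I_j)+\xi_B+\xi_{B'}\le2w_j$. The first claim follows.

For every $j\le j^*$, the intervals belonging to the windows in $I_j^\circ$ have a common point $y$. Let $J\in\mathcal J$ be contained in $I_j^\circ$; in particular $J\in\mathcal J'$. Choose $B\subset J$ with $h_B=h(J)$. On the span of $J$ we have $|X_s-y|\le\osc(J)+3h(J)+\xi_B$. The part of $I_j$ not covered by such $J$ consists of at most two blocks, each inside one block of $\mathcal J$. Consequently
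\begin{equation*}
\osc(I_j)\le4\max_J\osc(I_j\cap J)+6\max_{J\subset I_j^\circ}h(J)+2\max_{B\subset I_j}\xi_B ,
\end{equation*}
an empty maximum being zero. At most $n/L$ of the $I_j$ have length $L$. Thus \eqref{pieces} and Lemma \ref{lem:false} give $\E\sum_jw_j^4\le C\Phi$.

Finally, let $\mathbb F^v$ be $\mathbb F$ enlarged at time zero by all the $v_k$. In this filtration $M$ is still a martingale, and the $t_{\tau_j}$ are stopping times. The lower Burkholder--Davis--Gundy inequality on each span, together with \eqref{drift}, yields $\E\sum_j\mu(I_j)^2\le C\,\E(\sum_j\osc(I_j)^4+\mathcal A)$.
\end{proof}

\subsection{The exact decomposition and completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
For $k>\tau_1$ and $s\in(t_{k-1},t_k]$, put $e_s=X_s-H_{k-1}$. Put $e_s=0$ for $s\le t_{\tau_1}$. Applying It\^o's formula to $(X_s-H_{k-1})^2$ on each sampling interval and telescoping, we find
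\begin{align}\label{decomp}
\tilde V_{L,\lambda}-V={}&-\mu(I_1)+\bigl\{(X_{t_{\tau_1}}-H_{\tau_1})^2-(X_1-H_n)^2\bigr\}\nonumber\\
&+2\int_0^1e_s\,dM_s+2\int_0^1e_sb(s)\,ds+2\sum_{k>\tau_1}v_k\,\Delta H_k .
\end{align}
If $j^*=1$, every term after the first vanishes.

Let $j<j^*$. By Lemma \ref{lem:blocks}, $|G_j-X_s|\le2w_j$ on the span of $I_j$. If also $j\ge2$, then
\begin{equation*}
|H_{\tau_j}-G_{j-1}|=|\delta_{j-1}|\bigl(1-|I_j|\delta_{j-1}^2/\nu\bigr)_+\le\sqrt{\nu/|I_j|}\le w_j .
\end{equation*}
Adjacent spans share an endpoint, so $|\delta_j|\le3w_j+2w_{j-1}$. Also $\delta_1=0$. During $I_{j+1}$ the forecast moves monotonically from $H_{\tau_j}$ towards $G_j$, in steps of size at most $|\delta_j|^3/\nu$. Writing $u_{j+1}=w_{j-1}+w_j+w_{j+1}$ with $w_0=0$, we deduce
\begin{equation*}
|X_s-H_k|\le Cu_{j+1},\qquad\sum_{k'\in I_{j+1}}(\Delta H_{k'})^2\le\delta_j^4/\nu,
\end{equation*}
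for $\tau_j\le k\le\tau_{j+1}$ and all $s$ in the span of $I_{j+1}$.

Put $S=\sum_jw_j^4$. The square of the term in braces in \eqref{decomp} is at most $CS$. The It\^o isometry in $\mathbb F^v$ gives
\begin{equation*}
\E\Bigl(\int_0^1e\,dM\Bigr)^2\le C\,\E\sum_{j\ge2}u_j^2\mu(I_j)\le C\,\E\Bigl(S+\sum_j\mu(I_j)^2\Bigr).
\end{equation*}
By H\"older's inequality and \eqref{drift},
\begin{equation*}
\Bigl(\int_0^1e\,b\,ds\Bigr)^2\le C\Bigl(\sum_{j\ge2}u_j\alpha(I_j)\Bigr)^2\le C\sqrt{S\mathcal A}\le C(S+\mathcal A).
\end{equation*}
Since $\mathbf 1_{\{k>\tau_1\}}\Delta H_k$ is a function of $Y_1,\dots,Y_{k-1}$, the last sum in \eqref{decomp} has orthogonal terms. Its second moment is $\nu\,\E\sum_{k>\tau_1}(\Delta H_k)^2\le C\,\E S$. Lemma \ref{lem:blocks} completes the proof.
\end{proof}

\begin{cor}\label{cor:general}
For all $L$ and $\lambda$,
\begin{equation}\label{general}
\E(\tilde V_{L,\lambda}-V)^2\le C\Bigl\{\E\R[g_L]+\frac{\nu^2}{\lambda^2}+\frac{n\nu^2}{L^3}+\E\mathcal A\Bigr\}.
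\end{equation}
In particular, the following hold.
\begin{enumerate}[{\rm(a)}]
\item If $b=0$ and $n/2<L\le n$, then $\E(\tilde V_{L,L}-V)^2\le C\sqrt{\log(en)}\ \E\R$.
\item If $d\langle M\rangle_t=\sigma_t^2dt$ with $\E\sup_t\sigma_t^4<\infty$, and $L\asymp\sqrt n$, then $\E(\tilde V_{L,L}-V)^2=O(n^{-1/2})$.
\end{enumerate}
\end{cor}

\begin{proof}
Take for $\mathcal J$ the greedy partition for $g_L$. By \eqref{hbounds}, $h(J)^2\le\mu(J)$ on $\mathcal J'$, and Lemma \ref{lem:greedy} gives \eqref{general}. For (a), use Lemma \ref{lem:merge} with $\ell=1$ and the bound $\R\ge\nu^2/n^2$. For (b), bound $\R[g_L]$ using blocks of length between $L$ and $2L$.
\end{proof}

\section{The price of initial noise}

\subsection{Statement of the result}

Let
\begin{equation*}
\mathcal D:=\{d:\ d_1\ge\dots\ge d_n\ge0,\ V(d)\ge\nu/n\},\qquad\Lambda:=\log(e+n\nu_0/\nu).
\end{equation*}
The class $\mathcal D$ contains constant volatility, the power laws $\sigma_t^2\propto t^{-a}$ with $0<a<1$, and opening bursts of any height and duration.

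\begin{theorem}[Price of initial noise]\label{thm:price}
For all $n\ge1$ and $0\le\nu_0\le\nu$,
\begin{equation*}
c\,\Lambda^{1/4}\le\inf_{\hat T}\sup_{d\in\mathcal D}\frac{\E_d|\hat T-V(d)|}{\sqrt{\R(d)}}\le C\,\Lambda^{1/4}.
\end{equation*}
\end{theorem}

Taking $\nu_0=\nu$ shows in particular that the logarithmic factor in Corollary \ref{cor:general}(a) cannot be improved.

\subsection{The lower bound}

Let $d^0_k=\nu/n^2$ for all $k$. Then $d^0\in\mathcal D$ and $\R(d^0)\le2\nu^2/n^2$. By Lemma \ref{lem:KL}, applied to $\{1,\dots,n\}$, the laws of $\Delta Y$ under $d^0$ and $2d^0$ are within $1/2$ in total variation. The two values of $V$ differ by $\nu/n$, and $\R(2d^0)\le5\nu^2/n^2$. The minimax ratio is therefore at least $c$. We may thus assume that $\Lambda$ exceeds a large absolute constant.

Put $l=\lfloor\Lambda\nu/(4\nu_0)\rfloor$ and $r=\lceil\sqrt\Lambda\rceil$. Since $n\nu_0/\nu=e^\Lambda-e$, we have $r\le l\le n/2$. Add an opening burst of mass $\nu_0$:
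\begin{equation*}
d^1_k=d^0_k+\frac{\nu_0}{l}\mathbf 1_{\{k\le l\}} .
\end{equation*}
Then $d^1\in\mathcal D$. Divide $\{1,\dots,l\}$ into $r$ nearly equal blocks and keep the rest as one block. This gives
\begin{equation}\label{Rburst}
\R(d^1)\le C\Bigl(\frac{\nu_0^2}r+\frac{\nu^2r^3}{l^2}+\frac{\nu^2}{n^2}\Bigr)\le\frac{C\nu_0^2}{\sqrt\Lambda}.
\end{equation}

Let $Y$ be generated under $d^0$. Put $Z_k=-\sum_{k<i\le l}\varepsilon_i$ for $0\le k\le n$, where the $\varepsilon_i$ are independent $\mathcal N(0,\nu_0/l)$ variables, independent of $(X,v)$. The increments of $Y+Z$ have the law of $\Delta Y$ under $d^1$, and $Z_k=0$ for $k\ge l$. Condition on $(X,Z)$ and use convexity and data processing. The divergence of the law of $\Delta Y$ under $d^1$ from its law under $d^0$ then satisfies
\begin{equation*}
\mathrm{KL}\le\frac{\E Z_0^2}{2\nu_0}+\sum_{k=1}^l\frac{\E Z_k^2}{2\nu}\le\frac12+\frac\Lambda8 .
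\end{equation*}

Let $\hat T$ have ratio at most $\Lambda^{1/4}$ at $d^0$, since otherwise there is nothing to prove. For the event $E=\{\hat T\ge V(d^0)+\nu_0/2\}$, Markov's inequality gives
\begin{equation*}
\PP_{d^0}(E)\le C\Lambda^{1/4}\frac{\nu}{n\nu_0}\le e^{-\Lambda/2}.
\end{equation*}
The entropy inequality $\PP_{d^1}(E)\log(1/\PP_{d^0}(E))\le\mathrm{KL}+\log2$ now implies $\PP_{d^1}(E)\le1/2$. Hence $\E_{d^1}|\hat T-V(d^1)|\ge\nu_0/4$. By \eqref{Rburst}, this is at least $c\Lambda^{1/4}\sqrt{\R(d^1)}$. \qed

\begin{rem}
The small baseline $d^0$ is not essential. For fixed $\nu_0=\nu$, repeat the argument with $d_k^0=1/n$ and a burst of mass $n^{-1/8}$ and length $\lfloor\nu n^{1/8}(\log n)/20\rfloor$. Every estimator with mean absolute error $O(n^{-1/5})$ for standard Brownian motion then loses a factor $c(\log n)^{1/4}$ at this burst.
\end{rem}

\subsection{Decreasing profiles with a given opening scale}

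From now on $L$ is the largest power of two not exceeding $n$. Fix $d\in\mathcal D$. Let $\mathcal J$ be its greedy partition for $g(l)=\nu/l$, and let $\ell$ be the length of the first block. This block is complete. By monotonicity, every complete block has length at least $\ell$.

\begin{lemma}\label{lem:monotone}
Under $\PP_d$,
\begin{align}
\|\tilde V_{L,\lambda}-V\|_2&\le C\sqrt\R\,\{1+\log^+(\lambda/\ell)+\ell/\lambda\},\label{mono1}\\
\|\tilde V_{L,L}-V\|_2&\le C\sqrt\R\,\{1+\log^+(L/\ell)\}^{1/4}.\label{mono2}
\end{align}
\end{lemma}

\begin{proof}
The bound \eqref{mono2} follows from \eqref{general} and Lemma \ref{lem:merge}, applied to $\mathcal P^*$.

For \eqref{mono1}, let $J\in\mathcal J'$ and choose a window $B\subset J$ with $|B|\ge|J|/4$. At most $2+\log_2^+(\lambda/\ell)$ scales of $B$ are quiet because $A_l(B)$ does not exist. Let $r''_B$ be the number of the other quiet scales.

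Suppose that $A=A_l(B)$ exists and $l\ge4|J|$. The second quarter of $A$ lies to the left of $J$, so $d_k\ge\mu(J)/|J|\ge\nu/|J|^2$ there. By \eqref{tent}, the Gaussian variable $c_A(Y)$ has variance at least $\nu l^2/(64|J|^2)$. It follows that the scale $l=2^a|B|$ is counted in $r_B''$ with probability at most $C2^{-a}$. This bound is trivial for $l<4|J|$. Since $r''_B$ does not exceed the largest $a$ that is counted, $\E(r_B'')^2\le C\sum_aa^22^{-a}\le C$. Therefore
\begin{equation*}
\E h(J)^4\le\E h_B^4\le C\{1+\log^+(\lambda/\ell)\}^2\mu(J)^2 .
\end{equation*}
Lemma \ref{lem:greedy} gives $\nu^2/\ell^2\le\sum_J\mu(J)^2\le6\R$. Theorem \ref{thm:risk} now yields \eqref{mono1}.
\end{proof}

\subsection{Estimating the opening scale and completion of the proof}

It remains to estimate $\ell$. This is the only place where the upper bound uses $Y_0$. For powers of two $l\le L$, put $F_l=\bar Y_{(l/2,l]}-Y_0$, and \emph{accept} $l$ if
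\begin{equation*}
F_l^2\le240\,(\nu/l+\nu_0\Lambda).
\end{equation*}
Let $\hat l$ be the largest accepted value, with $\hat l=1$ if there is none. Put $l_*=\nu/(\nu_0\Lambda)\in(0,\infty]$. Our estimator is
\begin{equation*}
\hat T=\tilde V_{L,\hat l}\ \text{ if }\hat l\le l_*,\qquad\hat T=\tilde V_{L,L}\ \text{ if }\hat l>l_* .
\end{equation*}

\begin{lemma}\label{lem:scale}
If $l\le\ell$, then $\PP_d(\hat l=l)\le C(l/\ell)^4$. If $l>\ell$, then $l$ is accepted with probability at most $C(\ell/l+\ell/l_*)^{1/2}$.
\end{lemma}

\begin{proof}
The second claim is trivial for $l<2\ell$. For $l\ge2\ell$, it follows because $F_l$ is Gaussian with variance at least $\mu(\{1,\dots,\ell\})\ge\nu/\ell$.

For the first claim, put $r=\lfloor\frac12\log_2(\ell/l)\rfloor$; we may assume $r\ge1$. If $\hat l=l$, then all the values $l_i=2^il$, $1\le i\le r$, are rejected. They satisfy $\ell/l_i\ge2^r$. Write $F_{l_i}=\bar v_{(l_i/2,l_i]}+U_i$. The first terms are independent, with variances at most $2\nu/l_i$. Since $\mu(\{1,\dots,\ell-1\})<2\nu/\ell$, each $U_i$ is centered Gaussian with variance at most $3\max(\nu/\ell,\nu_0)$. The inequality $x\ge\log x$, used with $x=\ell/l_i$ and, when $\nu_0>0$, with $x=\nu/(\nu_0l_i)$, gives
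\begin{equation*}
\nu/l_i+\nu_0\Lambda\ge\max(\nu/\ell,\nu_0)\log(\ell/l_i).
\end{equation*}
If every $l_i$ is rejected, then either $\bar v_{(l_i/2,l_i]}^2>60\nu/l_i$ for all $i$, or $U_i^2>60(\nu/l_i+\nu_0\Lambda)$ for some $i$. The probability of this is at most $(2e^{-15})^r+2r2^{-10r}\le C2^{-8r}$.
\end{proof}

By the Cauchy--Schwarz inequality, \eqref{mono1} and Lemma \ref{lem:scale},
\begin{align*}
\E_d\bigl[|\hat T-V|;\ \hat l\le l_*\bigr]
&\le\sum_{l\le l_*}\|\tilde V_{L,l}-V\|_2\,\PP_d(\hat l=l)^{1/2}\\
&\le C\sqrt\R\,\Bigl\{\sum_{l\le\ell}\frac l\ell+\sum_{l>\ell}\Bigl(1+\log\frac l\ell\Bigr)\Bigl(\frac\ell l\Bigr)^{1/4}\Bigr\}\le C\sqrt\R,
\end{align*}
where $l$ runs over powers of two.

The event $\{\hat l>l_*\}$ is empty unless $l_*<L$. In that case put $z=l_*/(\Lambda^2\ell)$. Since $\log(n/l_*)\le2\Lambda$, we have $1+\log^+(L/\ell)\le C\Lambda+\log^+z$. If $z\le2$, then \eqref{mono2} bounds the contribution of this event by $C\Lambda^{1/4}\sqrt\R$. If $z>2$, then on this event one of the at most $C\Lambda$ powers of two in $(l_*,L]$ is accepted. By Lemma \ref{lem:scale}, this has probability at most $C\Lambda(\ell/l_*)^{1/2}=Cz^{-1/2}$. The contribution is then at most
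\begin{equation*}
C\sqrt\R\,(\Lambda+\log z)^{1/4}z^{-1/4}\le C\Lambda^{1/4}\sqrt\R .
\end{equation*}
This completes the proof of Theorem \ref{thm:price}. \qed

\section{Wide bandwidths and multifractal volatility}

\subsection{The cascade model and its rates}

In this section $n=2^N\to\infty$, the variance $\nu_0=\nu$ is fixed, and $0<\gamma<1$. Constants may depend on $\gamma$ and $\nu$.

Attach independent weights $W_u$ to the dyadic intervals $u\subsetneq[0,1]$. Each is lognormal, with $\E W^q=2^{\gamma^2q(q-1)/2}$. If $u$ belongs to generation $j$, let $[0,1]=u_0\supset\dots\supset u_j=u$ be its line of ancestors, and put
\begin{equation*}
Q_u=\prod_{i=1}^j\frac{W_{u_i}}2,\qquad T_u=2^{-j}Q_u .
\end{equation*}
The cascade measure $\mu$ satisfies $\mu(u)=Q_uZ_u$, where $Z_u$ depends only on the weights strictly below $u$ and has the law of $V=\mu([0,1])$. It is known that $\E V=1$ and $\E V^2<\infty$ \cite{KP}, and that $V$ has finite negative moments of all orders \cite{Mo}. Summing over generation $j$,
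\begin{equation}\label{corrdim}
\E\sum_uQ_u^2=2^{-jD},\qquad D:=1-\gamma^2 .
\end{equation}
In particular $\mu$ has no atoms. Following \cite{MFC}, let $X_t$ be an independent Brownian motion evaluated at time $\mu([0,t])$. We include the weights in $\mathcal F_0$, and identify an interval of generation $j\le N$ with the block that it spans. Expectations include the average over the weights.

Let $\theta\in(0,1/2)$ solve $2\theta+\frac{\gamma^2}2(2-\theta)(1-\theta)=1$, that is,
\begin{equation*}
\theta=\frac{4(1-\gamma^2)}{4-3\gamma^2+\sqrt{16-16\gamma^2+\gamma^4}} .
\end{equation*}

\begin{theorem}[Multifractal rates]\label{thm:cascade}
In the cascade model the following hold.
\begin{enumerate}[{\rm(a)}]
\item If $m=o(n)$, both estimators in \eqref{corrected} have mean squared error of exact order $m^{-D}+m^3/n^2$. The optimal bandwidth is $m\asymp n^{2/(3+D)}$.
\item Among the estimators $\Delta Y^\top\mathsf A\,\Delta Y+a$ with deterministic $\mathsf A$ and $a$, the least mean squared error is of exact order $n^{-2D/(3+D)}$.
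\item Among all estimators, the least mean squared error is of exact order $n^{-\min(\theta,D)}$. This order is attained by $\tilde V_{n,n}$, which does not depend on $\gamma$.
\end{enumerate}
\end{theorem}

As $\gamma$ runs through $(0,1)$, the exponent $2/(3+D)$ runs through $(1/2,2/3)$. Since $\sqrt{16-16\gamma^2+\gamma^4}<4+\gamma^2$, we always have $2D/(3+D)<\min(\theta,D)$. For $\gamma^2=1/4$, for example, the bandwidth is $n^{8/15}$, and the exponents in (b) and (c) are $0.4$ and $0.446\ldots$. The minimum in (c) equals $\theta$ exactly when $\gamma^2\le\sqrt3-1$.

Both lower bounds use the following factorization. Write the weights of the two children of $u$ as $U_ue^{\pm\eta_u}$. The lognormal variable $U_u$ is independent of $\eta_u$, and it multiplies the whole measure on $u$. Thus $Z_u=U_uZ'_u$ with independent factors. In particular the law of $Z_u$ has full support in $(0,\infty)$. Applying this to the two children shows that the same is true of $Z'_u$.

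\subsection{Quadratic estimators}

Let $\mathsf D=\operatorname{diag}(d)$. For a symmetric matrix $\mathsf A$, put
\begin{equation*}
\mathsf s(\mathsf A)=\E\tr[(\mathsf{AD})^2]=\sum_{k,k'}\mathsf A_{kk'}^2\,\E[d_kd_{k'}],\qquad\mathsf n(\mathsf A)=\tr[(\mathsf{AC})^2] .
\end{equation*}
Given $\mu$, the form $\Delta Y^\top\mathsf A\,\Delta Y$ has variance $2\tr[(\mathsf A(\mathsf D+\nu\mathsf C))^2]$. The mixed term in this trace is nonnegative, so the mean of this variance is at least $2(\mathsf s+\nu^2\mathsf n)$. If $\mathsf A$ is positive semidefinite, the Cauchy--Schwarz inequality shows that it is at most $4(\mathsf s+\nu^2\mathsf n)$.

\begin{lemma}[Trace inequality]\label{lem:trace}
For $0\le j\le N$,
\begin{equation*}
n^{-1}\tr\mathsf A\le2^{jD/2}\sqrt{\mathsf s(\mathsf A)}+n2^{-3j/2}\sqrt{\mathsf n(\mathsf A)} .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each block of generation $j$. If $k$ and $k'$ lie in the same block, then $\E[d_kd_{k'}]\ge n^{-2}2^{j\gamma^2}$. The matrix $\Pi$ is supported on such pairs and has Hilbert--Schmidt norm $2^{j/2}$. Hence $\tr(\mathsf A\Pi)\le n2^{jD/2}\sqrt{\mathsf s}$.

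Let $\nabla$ be the $n\times(n+1)$ difference matrix, so that $\mathsf C=\nabla\nabla^\top$. Then $I_n-\Pi=\nabla\Gamma\nabla^\top$, where $\Gamma$ is the covariance matrix of $2^j$ independent standard Gaussian random-walk bridges of length $l=n2^{-j}$, placed end to end. This matrix has at most $nl$ nonzero entries, each at most $l$. Therefore
\begin{equation*}
\tr[\mathsf A(I_n-\Pi)]=\tr[(\nabla^\top\mathsf A\nabla)\Gamma]\le\sqrt{\mathsf n}\,\sqrt{nl^3}=n^22^{-3j/2}\sqrt{\mathsf n}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cascade}(a) and (b)]
The matrices $\mathsf K$ and $\mathsf C$ are diagonal in the sine basis, which gives
\begin{equation*}
\tr\mathsf K=n+1,\qquad\mathsf n(\mathsf K)=\frac{16(n+1)^2}{m^2}\sum_{l=1}^m\sin^4\frac{\pi l}{2(n+1)}\asymp\frac{m^3}{n^2}.
\end{equation*}
Choose $j$ with $m/2<2^j\le m$, and number the blocks of generation $j$ from the left. If $k$ and $k'$ lie in blocks $i$ and $i'$, the geometric-sum estimates of \cite[Section 3.2]{Ok} give
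\begin{equation*}
|\mathsf K_{kk'}|\le\frac C{1+|i-i'|},\qquad|\mathsf K_{kk}-1|\le\frac C{\min(i,\,2^j+1-i)} .
\end{equation*}
The conditional bias of $\hat V^{\rm or}_{n,m}$ is $\sum_k(\mathsf K_{kk}-1)d_k$. By the Cauchy--Schwarz inequality, its square and $\tr[(\mathsf{KD})^2]$ are both at most $C\sum_u\mu(u)^2$, the sum being over generation $j$. By \eqref{corrdim}, this sum has mean at most $Cm^{-D}$.

Conversely, apply Lemma \ref{lem:trace} with $C_1m\le2^j<2C_1m$, where the constant $C_1$ is so large that the second term is at most $1/2$. This gives $\mathsf s(\mathsf K)\ge cm^{-D}$, and proves (a) for the oracle correction. The variance bound with $\mathsf A=I_n/(2n)$, and the conditional bias $V/(2n)$, give $\E(\hat\nu_n-\nu)^2\le C/n$. The difference between the two corrections therefore has second moment $O(m^4/n^3)=o(m^3/n^2)$. This proves (a), and with it the upper bound in (b).

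For the lower bound in (b), take $\mathsf A$ symmetric and let $U$ be the factor $U_u$ of $u=[0,1]$. The conditional mean of the error given $U$ is a constant plus $(n^{-1}\tr\mathsf A-1)U/\E U$. Hence the mean squared error is at least $c$ unless $n^{-1}\tr\mathsf A\ge1/2$. In that case Lemma \ref{lem:trace}, with $2^j\asymp n^{2/(3+D)}$, gives $\mathsf s+\mathsf n\ge cn^{-2D/(3+D)}$.
\end{proof}

\subsection{A stopping line and the general lower bound}

Put $\epsilon=\nu/n<1$ and $x=\log(1/\epsilon)$. Let $\mathcal L$ be the partition into the maximal dyadic intervals that satisfy $T_u\le\epsilon$ or belong to generation $N$.

The equation for $\theta$ says that $2\,\E[(W/2)^2(W/4)^{-\theta}]=1$. Tilting each weight by this density gives the usual many-to-one formula: for $u$ in generation $j$ and $f\ge0$,
\begin{equation}\label{manytoone}
2^j\,\E\bigl[Q_u^2T_u^{-\theta}f(-\log T_{u_0},\dots,-\log T_{u_j})\bigr]=\E f(S_0,\dots,S_j).
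\end{equation}
Here $S$ is a Gaussian random walk started at zero, with positive drift $\{2-\gamma^2(3/2-\theta)\}\log2$.

\begin{lemma}\label{lem:line}
We have $\E\sum_{u\in\mathcal L}Q_u^2\asymp n^{-\theta}+n^{-D}$.
\end{lemma}

\begin{proof}
Let $\kappa=\min\{j:S_j\ge x\}$. By \eqref{manytoone}, the expectation equals $\E e^{-\theta S_{\kappa\wedge N}}$. By \eqref{corrdim}, $e^{-\theta S_j}$ is a supermartingale with mean $2^{-jD}$. The expectation therefore lies between $n^{-D}$ and $\epsilon^\theta+n^{-D}$. Also $S_{\kappa\wedge N}\le S_\kappa$, and Lorden's inequality \cite{Lo} states that $\E(S_\kappa-x)\le\E(S_1^+)^2/\E S_1$. Jensen's inequality then gives the lower bound $c\epsilon^\theta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:cascade}(c)]
Reveal to the statistician $v_0$, the line $\mathcal L$, the observations $(O_u)_{u\in\mathcal L}$, and the whole cascade except for the factors $(U_u)_{u\in\mathcal L}$. Given the revealed part of the cascade, the pairs $(U_u,O_u)$ are independent, and each $U_u$ keeps its lognormal law. Since $V=\sum_{u\in\mathcal L}Q_uZ'_uU_u$, every estimator has mean squared error at least
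\begin{equation*}
\E\sum_{u\in\mathcal L}(Q_uZ_u')^2\,\Var(U_u\mid\text{everything revealed}).
\end{equation*}

Suppose that $Z'_u\in[1/2,1]$. Then $u$ is a single increment, or its length times $Q_uZ_u'$ is at most $nT_u\le\nu$. By Lemma \ref{lem:KL}, the laws of $O_u$ for $U_u=s$ and $U_u=s+1$ are within $1/2$ in total variation, for every $s\ge1$. The quadratic risks of any estimator of $U_u$ at these two values thus sum to at least $1/4$. Integrate over $s\in[1,2]$. Since the density of $U_u$ is bounded below on $[1,3]$, the expected posterior variance of $U_u$ is at least $c$.

Given $\mathcal L$ and $(Q_u)_{u\in\mathcal L}$, the event $Z'_u\in[1/2,1]$ has a fixed positive probability. Lemma \ref{lem:line} completes the proof.
\end{proof}

\subsection{The upper bound without logarithmic loss}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cascade}(c)]
Apply Theorem \ref{thm:risk} with $L=\lambda=n$ and $\mathcal J=\mathcal L$, which is $\mathcal F_0$-measurable. Lemma \ref{lem:line} controls $\E\sum_{u\in\mathcal L}\mu(u)^2=\E V^2\cdot\E\sum_{u\in\mathcal L}Q_u^2$. It remains to prove
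\begin{equation}\label{goal}
\E\sum_{u\in\mathcal L}h_u^4\le C\epsilon^\theta .
\end{equation}

Fix $\rho\in(0,1/2)$ so small that $\varpi:=\E e^{-\rho S_1}<1$ and $\omega:=\E(W/4)^{-\rho}<2$. For a line of ancestors $u_0,\dots,u_j$ and $0\le q\le j$, define
\begin{equation*}
\Psi_j(q):=2^j\epsilon^24^j\,\E\bigl[(T_{u_j}/T_{u_{j-q}})^\rho;\ T_{u_j}>\epsilon\bigr].
\end{equation*}
Since $4^j=Q_{u_j}^2/T_{u_j}^2$, formula \eqref{manytoone} gives
\begin{equation*}
\Psi_j(q)=\epsilon^\theta\,\E\bigl[e^{-(2-\theta)(x-S_j)}e^{-\rho(S_j-S_{j-q})};\ S_j<x\bigr].
\end{equation*}
The walk $S$ is transient, so its expected number of visits to a unit interval is bounded uniformly in the interval. Conditioning on the last $q$ steps and summing over $j$, we obtain
\begin{equation}\label{Psi}
\sum_{j\ge q}\Psi_j(q)\le C\epsilon^\theta\varpi^q .
\end{equation}

Let $u$ belong to generation $j+1\le N$. If $u\in\mathcal L$, then $T_{u_j}>\epsilon$. Also $h_u^4\le C(1+r_u)^2\epsilon^24^j$. The windows $A_l(u)$ are the left neighbors of $u_0,\dots,u_j$. Let $r'_u$ be the number of these ancestors that have no left neighbor. Let $\chi_i$ be the indicator that $u_i$ has a left neighbor and that the corresponding scale is quiet. Then
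\begin{equation*}
(1+r_u)^2\le2(1+r_u')^2+2\sum_{a=0}^j(a+1)^2\chi_{j-a}.
\end{equation*}
The ancestor $u_i$ has no left neighbor for a fraction $2^{-i}$ of the intervals $u$. Hence the average of $(1+r_u')^2$ over a generation is bounded.

Suppose that $u_i$ has the left neighbor $A$, and that their last common ancestor is $u_{i-z}$. A given value $z\in\{1,\dots,i\}$ occurs for a fraction $2^{-z}$ of the intervals $u$. Let $A'$ be the third quarter of the span of $A$. By \eqref{tent}, the conditional variance of $c_A(Y)$ given the weights is at least $nT_{A'}Z_{A'}/4$. Therefore
\begin{equation*}
\E[\chi_i\mid\text{weights}]\le\min\Bigl\{1,\ C\Bigl(\frac\epsilon{T_{A'}Z_{A'}}\Bigr)^{1/2}\Bigr\}\le C\Bigl(\frac\epsilon{T_{A'}Z_{A'}}\Bigr)^\rho .
\end{equation*}
The ratio $T_{A'}/T_{u_{i-z}}$ is a product of $z+2$ factors $W/4$. These factors and $Z_{A'}$ are independent of each other and of $W_{u_1},\dots,W_{u_j}$. On $\{T_{u_j}>\epsilon\}$ it follows that
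\begin{equation*}
\E[\chi_i\mid W_{u_1},\dots,W_{u_j}]\le C\omega^z\,(T_{u_j}/T_{u_{i-z}})^\rho .
\end{equation*}
Summing over $u$ and $j$, with $i=j-a$, we arrive at
\begin{equation*}
\E\sum_{u\in\mathcal L}h_u^4\le C\sum_{j\ge0}\Psi_j(0)+C\sum_{a\ge0}\sum_{z\ge1}(a+1)^2\Bigl(\frac\omega2\Bigr)^z\sum_{j\ge a+z}\Psi_j(a+z).
\end{equation*}
Now \eqref{goal} follows from \eqref{Psi}.
\end{proof}

\section{Conclusion}

The initial noise does not affect the order $\sqrt\R$ of the error attainable at a given profile. It does affect whether one estimator can attain that error at all decreasing profiles, and the exact loss is of order $\log^{1/4}(e+n\nu_0/\nu)$. The loss is bounded if and only if $\nu_0=O(\nu/n)$. For lognormal cascades, the bandwidths opened by the bias correction of \cite{Ok} give the best quadratic mean squared error, $n^{-2D/(3+D)}$, while the optimal order is $n^{-\min(\theta,D)}$.

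Our results concern one asset and Gaussian noise of known variance. They give orders of risk, not exact constants or limit laws. We do not know whether adaptation without loss extends from decreasing profiles to all profiles when both the first and the last observation are exact.

\end{document}
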